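# A Short Proof of the Convergence Phases of Distributed Newton for Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the three-phase convergence theorem of Tutunov, Bou Ammar and Jadbabaie for distributed Newton. The key idea is to follow the consensus error of the primal iterate. In that variable the graph disappears, and every approximate Newton step is given by a symmetric matrix with known spectral bounds. We obtain the quadratic and terminal phases with their original constants. The strict decrease phase is false as printed: its sign, its accuracy range and its constant need correction. We prove it with the best possible constant, which is larger than the one the original argument yields.

## 1 Introduction

Learning problems that are too large for one machine are often divided over a network. Each processor holds one term of the objective, and all must agree on a minimizer while communicating only with their neighbors. Tutunov, Bou Ammar and Jadbabaie [1] solve this problem by approximate Newton steps on its dual. Their main result, Theorem 1, divides convergence into a strict decrease phase, a quadratic phase and a terminal phase. We refer throughout to the arXiv version of [1], and have not compared it with the later journal version.

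Two classes of analyses are relevant. The first adapts the classical theory of damped and inexact Newton methods [2, 3] to a dual problem on a graph. In [4], a recursion for the gradient norm is derived assuming a Lipschitz dual Hessian. In [5], three phases are obtained for network flows, using a spectral bound on the operator of a particular solver. The second class studies inexact Newton steps in affine-invariant terms, through Hessian stability [6], generalized self-concordance [7] or performance estimation [8]. These results use other measures of progress and do not state the thresholds of [1].

The only earlier proof of the consensus theorem that we know is the one in Appendices B, C, E and F of [1]. It bounds the primal solution maps entry by entry, and deduces that the dual Hessian is Lipschitz in an operator seminorm. It then develops a Taylor estimate in that seminorm, treating the kernel separately, and converts repeatedly between Laplacian and Hessian norms through pseudoinverses.

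**Contributions:** We give a proof with the following characteristics: *i)* it uses no entrywise bounds, no Lipschitz estimate for the dual Hessian, no operator seminorms and no pseudoinverses, *ii)* all three phases come from one bound on the speed of the primal iterate, with the Laplacian spectrum entering only in the last step, and *iii)* it gives the optimal strict decrease constant for every graph and every choice of parameters.

The tools are classical. Integration along the step and affine invariance are standard for Newton's method [2, Section 9.5]. Representing an error by a symmetric matrix comes from backward error analysis [9, 10]. Our contribution is to combine them so that the intermediate estimates of [1] become unnecessary.

## 2 Approximate Solutions of Linear Systems

We write $\|\cdot\|$ for the Euclidean and spectral norms. For symmetric $N\succeq0$, we put $\|v\|_N=\sqrt{v^{\mathsf T}Nv}$. Accuracy is measured as in [1].

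**Definition 1.** Suppose $Nx^\star=c$. We call $\tilde x$ an *$\epsilon$-approximate solution* of this system if $\|\tilde x-x^\star\|_N\le\epsilon\|x^\star\|_N$.

**Reflections & Approximations:** For vectors $a,b$ in a Euclidean space,

$$
\|b\|\le\epsilon\|a\|\quad\Longrightarrow\quad b=Ea\ \text{ for some symmetric }E\text{ with }\|E\|\le\epsilon. \tag{1}
$$

If $b=0$, take $E=0$. Otherwise take $E=(\|b\|/\|a\|)R$, where $R$ is the Householder reflection exchanging $a/\|a\|$ and $b/\|b\|$, or the identity if these coincide.

## 3 Distributed Global Consensus

### 3.1 Primal Problem

Consider a connected undirected graph on $n\ge2$ nodes. Let $\mathcal L$ be its Laplacian, with smallest positive eigenvalue $\mu_2$ and largest eigenvalue $\mu_n$. Node $i$ holds a cost $f_i$ and a vector $x_i\in\mathbb R^p$. Stacking these vectors coordinate by coordinate into $y\in\mathbb R^{np}$ gives the problem

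$$
\min_y\ f(y)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad My=0,\qquad M=I_p\otimes\mathcal L .
$$

We keep the hypothesis of [1].

**Assumption 1.** There are constants $0<\gamma\le\Gamma$ and $\delta>0$ such that every $f_i$ is $C^2$ and, for all $x,x'\in\mathbb R^p$:

- $\gamma I\preceq\nabla^2f_i(x)\preceq\Gamma I$,
- $\|(\nabla^2f_i(x))^{-1}-(\nabla^2f_i(x'))^{-1}\|\le\delta\|x-x'\|$.

The matrix $A(y)=(\nabla^2f(y))^{-1}$ is block diagonal when coordinates are grouped by node. Hence

$$
\Gamma^{-1}I\preceq A(y)\preceq\gamma^{-1}I,\qquad \|A(y)-A(y')\|\le\delta\|y-y'\|. \tag{2}
$$

### 3.2 Dual Problem

The dual function is

$$
q(\lambda)=\min_y\ \big(f(y)+\lambda^{\mathsf T}My\big).
$$

By strong convexity, the minimum is attained at a unique point $y(\lambda)$. Note that $q$ is concave and is to be maximized. We need only its behavior along a line.

**Lemma 1.** *Fix $\lambda,v\in\mathbb R^{np}$, and put $u=Mv$ and $y_t=y(\lambda+tv)$. Then*

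$$
\frac{d}{dt}\,y_t=-A(y_t)u,\qquad \frac{d}{dt}\,q(\lambda+tv)=u^{\mathsf T}y_t. \tag{3}
$$

*In particular, $q$ has gradient $g=My(\lambda)$ and Hessian $H=-MA(y(\lambda))M$.*

**Consensus Error:** Let $V$ be the range of $M$, and let $P$ be the orthogonal projection onto $V$. The *consensus error* $w=Py(\lambda)$ lists the deviations of the nodes from their average. We have $M=MP=PM$, so $g=Mw$. Moreover,

$$
\mu_2^{3/2}\|z\|\le\|Mz\|_M\le\mu_n^{3/2}\|z\|\qquad\text{for all }z\in V, \tag{4}
$$

because $\|Mz\|_M^2=z^{\mathsf T}M^3z$ and the spectrum of $M$ on $V$ lies in $[\mu_2,\mu_n]$.

## 4 Distributed Newton for General Consensus

The iteration of [1] is

$$
\lambda^{[k+1]}=\lambda^{[k]}+\alpha\,\tilde d^{[k]},
$$

where $\tilde d^{[k]}$ is an $\epsilon$-approximate solution of the Newton system $(-H^{[k]})d=g^{[k]}$. As in the original theorem, this accuracy is the only hypothesis on the direction. How the network computes it plays no role.

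When considering one iteration, we drop the index $k$ and mark the next iterate by $+$. The following lemma expresses the step through $w$, with bounds that do not involve the graph.

**Lemma 2.** *Let $0<\epsilon<1$ and $u=M\tilde d$. Then $u=Sw$ for a symmetric operator $S$ on $V$, and*

$$
(1-\epsilon)\gamma I\preceq S\preceq(1+\epsilon)\Gamma I,\qquad
\|w-PA(y)u\|\le\epsilon\sqrt{\Gamma/\gamma}\,\|w\|. \tag{5}
$$

## 5 Convergence Guarantees

Integrating (3) over one step and inserting (5) gives the following.

**Lemma 3.** *Let $0<\epsilon<1$ and $0<\alpha\le\frac{\gamma}{(1+\epsilon)\Gamma}$, and put $\beta=(1-\epsilon)\alpha$. Then*

$$
q(\lambda^+)-q(\lambda)\ge\gamma\beta\Big(1-\frac\beta2\Big)\|w\|^2, \tag{6}
$$

$$
\|w^+-(1-\alpha)w\|\le\alpha\epsilon\sqrt{\frac\Gamma\gamma}\,\|w\|+\frac{\delta\,(\alpha\Gamma(1+\epsilon))^2}{2\gamma}\|w\|^2. \tag{7}
$$

We can now state the theorem. Apart from the abbreviations $\theta$ and $C$, the notation below is that of [1], and all values are unchanged:

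$$
\alpha^\star=\Big(\frac\gamma\Gamma\Big)^2\Big(\frac{\mu_2}{\mu_n}\Big)^4\frac{1-\epsilon}{(1+\epsilon)^2},\qquad
C=\frac{\gamma^3}{\Gamma^2}\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\frac{\mu_2^4}{\mu_n^7},\qquad
\theta=\sqrt{\frac\Gamma\gamma\frac{\mu_n^3}{\mu_2^3}},\qquad
B=\frac{\delta p}{\gamma}\mu_n^{5/2},
$$

$$
\zeta=\sqrt{1-\alpha^\star+\epsilon\alpha^\star\theta},\qquad
\xi=\frac{B(\alpha^\star\Gamma(1+\epsilon))^2}{2\mu_2^4},\qquad
\eta_1=\frac{1-\zeta}{\xi},\qquad \eta_0=\zeta\eta_1 .
$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $0<\epsilon<1$, use the step size $\alpha^\star$, and put $\beta=(1-\epsilon)\alpha^\star\in(0,1)$. Then every iteration satisfies*

$$
q(\lambda^{[k+1]})-q(\lambda^{[k]})\ge\Big(1-\frac\beta2\Big)C\,\|g^{[k]}\|_M^2, \tag{8}
$$

$$
\|g^{[k+1]}\|_M\le\zeta^2\|g^{[k]}\|_M+\frac{\mu_2}{p\mu_n}\,\xi\,\|g^{[k]}\|_M^2. \tag{9}
$$

*The thresholds $\eta_0,\eta_1$ are positive exactly when $\epsilon<1/\theta$. In that case $\zeta<1$, and the following phases occur:*

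- ***Strict Decrease Phase:*** *while $\|g^{[k]}\|_M\ge\eta_1$, each iteration decreases $-q$ by at least $(1-\beta/2)\,C\eta_1^2$.*
- ***Quadratic Decrease Phase:*** *while $\eta_0\le\|g^{[k]}\|_M\le\eta_1$, we have $\|g^{[k+1]}\|_M\le\|g^{[k]}\|_M^2/\eta_1$.*
- ***Terminal Phase:*** *while $\|g^{[k]}\|_M\le\eta_0$, we have $\|g^{[k+1]}\|_M\le\zeta\|g^{[k]}\|_M$.*

## 6 Evaluation

The last two phases are those printed in [1]. The first is printed there as

$$
q(\lambda^{[k+1]})-q(\lambda^{[k]})\le-C\eta_1^2,\qquad\text{for }0<\epsilon\le\frac{\Gamma}{\gamma}\cdot\frac1\theta .
$$

We use one example to show that each of our three changes is forced. On any connected graph, take $f_i(x)=\frac\gamma2\|x\|^2$. Assumption 1 holds for every $\Gamma\ge\gamma$ and $\delta>0$, and

$$
q(\lambda)=-\frac{\|M\lambda\|^2}{2\gamma},\qquad g=-\frac{M^2\lambda}{\gamma}.
$$

The vector $-\lambda$ is an exact Newton direction.

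### 6.1 Sign & Constant

Let $0<\epsilon<1/\theta$, and choose $\lambda\ne0$ with $M\lambda=\mu_n\lambda$. Take the admissible direction $\tilde d=-(1-\epsilon)\lambda$. Such shortened steps are also worst cases for inexact gradient descent [11]. Then $\lambda^+=(1-\beta)\lambda$ and $\|g\|_M^2=\mu_n^5\|\lambda\|^2/\gamma^2$. Since $C=\gamma\beta/\mu_n^3$,

$$
q(\lambda^+)-q(\lambda)=\frac{(2\beta-\beta^2)\mu_n^2\|\lambda\|^2}{2\gamma}=\Big(1-\frac\beta2\Big)C\,\|g\|_M^2 .
$$

Scale $\lambda$ so that $\|g\|_M=\eta_1$. The change in $q$ is positive, so the function that decreases is $-q$. The change equals our lower bound, so $1-\beta/2$ cannot be replaced by any larger factor, including the printed factor $1$.

For comparison, the last bound on $q$ in Appendix F of [1], evaluated at $\alpha^\star$, gives the factor $1/2$. That factor also appears in the network flow theorem of [5]. Ours is always larger.

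The example does not depend on $\Gamma$ and $\delta$ being loose bounds. If $\Gamma>\gamma$, take instead $f_i(x)=\sum_{j=1}^p\phi(x(j))$, where $\phi(0)=\phi'(0)=0$ and

$$
1/\phi''(s)=\max\{1/\Gamma,\ 1/\gamma-\delta\max(|s|-\rho,0)\}.
$$

All three constants in Assumption 1 are now attained, and for large $\rho$ the step above is unchanged.

### 6.2 Accuracy Range

Outside $0<\epsilon<1/\theta$, the printed statement is undefined or false.

- If $\epsilon=1$, then $\xi=0$ and the thresholds are undefined.
- If $\epsilon=1/\theta<1$, then $\eta_0=\eta_1=0$ and the quadratic bound is undefined. The other two phases follow from (8) and (9).
- If $1/\theta<\epsilon<1$, both thresholds are negative, so the last two phases are empty. The first phase then includes the optimum $\lambda=0$, where the iteration leaves $q$ unchanged.
- If $\epsilon>1$, the direction $\tilde d=0$ is admissible at every point, and again $q$ is unchanged.

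In the last two cases, strict decrease fails with either sign and any positive constant. The ratio $\Gamma/\gamma$ under the square root in the accuracy range of [1] should therefore be inverted, and the endpoint excluded.

## 7 Conclusions & Future Work

We derived the convergence phases of distributed Newton from two derivatives along a line and one reflection. The argument determines the optimal strict decrease constant. It also reduces the quadratic coefficient in the gradient recursion of [1] by the factor $p\mu_n/\mu_2$.

Lemma 3 permits step sizes that do not depend on the graph. A natural next step is to determine the total communication cost of the method with these longer steps.

# Appendix

## A Synopsis

Sections B, C and D prove Lemmas 1, 2 and 3, and Section E proves Theorem 1. Beyond elementary calculus, they use only the inverse function theorem and the spectral theorem.

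## B Proof of Primal-Dual Properties

*Proof of Lemma 1.* By strong convexity, $\nabla f$ is a $C^1$ bijection of $\mathbb R^{np}$ with invertible Jacobian. Hence $y(\lambda)=(\nabla f)^{-1}(-M\lambda)$ is $C^1$. Differentiating the optimality condition

$$
\nabla f(y_t)+M\lambda+tu=0
$$

gives the first identity in (3).

Now differentiate $q(\lambda+tv)=f(y_t)+(M\lambda+tu)^{\mathsf T}y_t$. The terms containing $dy_t/dt$ cancel by the optimality condition, leaving $u^{\mathsf T}y_t$. Taking $t=0$ with $v$ arbitrary gives the formulas for $g$ and $H$. ∎

## C Proof of Approximation Accuracy

*Proof of Lemma 2.* Let $K$ be the restriction of $PA(y)$ to $V$. It is symmetric, and $\Gamma^{-1}I\preceq K\preceq\gamma^{-1}I$ by (2).

We have $-H=MKM$ and $g=Mw$. Since $M$ is invertible on $V$, the Newton system is equivalent to $Md=K^{-1}w$, and is solvable. Also $\|v\|_{-H}=\|K^{1/2}Mv\|$ for every $v$. Definition 1 therefore says that $\|b\|\le\epsilon\|a\|$, where

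$$
a=K^{-1/2}w,\qquad b=K^{1/2}u-a .
$$

Apply (1) in $V$ to write $b=Ea$. Then $u=Sw$ with

$$
S=K^{-1/2}(I+E)K^{-1/2},\qquad (1-\epsilon)K^{-1}\preceq S\preceq(1+\epsilon)K^{-1}.
$$

This gives the first part of (5). For the second,

$$
\|w-Ku\|=\|K^{1/2}b\|\le\gamma^{-1/2}\epsilon\|a\|\le\epsilon\sqrt{\Gamma/\gamma}\,\|w\|. \qquad∎
$$

## D Proof of One-Step Change

*Proof of Lemma 3.* Apply Lemma 1 with $v=\tilde d$. By (2) and (3),

$$
\|y_t-y_0\|\le t\|u\|/\gamma\qquad\text{for }t\ge0. \tag{10}
$$

Since $u\in V$, we have $u^{\mathsf T}y_0=u^{\mathsf T}w$. Integrating the second identity in (3) and using (10) gives

$$
q(\lambda^+)-q(\lambda)=\int_0^\alpha u^{\mathsf T}y_t\,dt\ \ge\ \alpha u^{\mathsf T}w-\frac{\alpha^2}{2\gamma}\|u\|^2=w^{\mathsf T}\Big(\alpha S-\frac{\alpha^2}{2\gamma}S^2\Big)w .
$$

The function $s\mapsto\alpha s-\alpha^2s^2/(2\gamma)$ increases on $[0,\gamma/\alpha]$. By (5) and the bound on $\alpha$, the spectrum of $S$ lies in $[(1-\epsilon)\gamma,\ \gamma/\alpha]$. The value at $s=(1-\epsilon)\gamma$ is $\gamma\beta(1-\beta/2)$, which proves (6).

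Integrating the first identity in (3) and applying $P$ gives

$$
w^+-(1-\alpha)w=\alpha\big(w-PA(y_0)u\big)-\int_0^\alpha P\big(A(y_t)-A(y_0)\big)u\,dt .
$$

The first term is bounded by (5). By (2) and (10), the integral has norm at most $\delta\alpha^2\|u\|^2/(2\gamma)$. Since $\|u\|=\|Sw\|\le(1+\epsilon)\Gamma\|w\|$, this proves (7). ∎

## E Proof of Convergence Phases

*Proof of Theorem 1.* Since $0<\alpha^\star\le\frac{\gamma}{(1+\epsilon)\Gamma}<1$, Lemma 3 applies. Write $r=\|g\|_M$ and $r^+=\|g^+\|_M$. By (4),

$$
\mu_n^{-3/2}r\le\|w\|\le\mu_2^{-3/2}r .
$$

The lower bound turns (6) into (8), because $\gamma\beta/\mu_n^3=C$. The upper bound, together with (4) and (7), gives

$$
\begin{aligned}
r^+&\le(1-\alpha^\star)r+\mu_n^{3/2}\|w^+-(1-\alpha^\star)w\|\\
&\le(1-\alpha^\star+\epsilon\alpha^\star\theta)\,r+\frac{\delta\mu_n^{3/2}(\alpha^\star\Gamma(1+\epsilon))^2}{2\gamma\mu_2^3}\,r^2
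=\zeta^2r+\frac{\mu_2}{p\mu_n}\,\xi r^2 ,
\end{aligned}
$$

which is (9).

We have $\zeta,\xi>0$ and $\zeta^2=1-\alpha^\star(1-\epsilon\theta)$. So the thresholds are positive exactly when $\zeta<1$, that is, when $\epsilon<1/\theta$. In that case, (8) gives the strict decrease phase.

Finally, $\mu_2\le p\mu_n$ and $\xi=(1-\zeta)/\eta_1$, so (9) bounds $r^+$ by a convex combination:

$$
r^+\le\zeta\cdot\zeta r+(1-\zeta)\cdot\frac{r^2}{\eta_1}\le\max\Big\{\zeta r,\ \frac{r^2}{\eta_1}\Big\}.
$$

The maximum equals $r^2/\eta_1$ when $r\ge\zeta\eta_1=\eta_0$, and equals $\zeta r$ when $r\le\eta_0$. These are the quadratic and terminal phases. ∎
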